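\documentclass[11pt,oneside]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tunif}{t_{\mathrm{unif}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp bounds for estimating the size of a graph with a random walk}
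\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{graph inference, intersections of random walks, minimax bounds}

\begin{abstract}
A lazy random walk runs on an unknown connected graph with $n$ vertices, $m$ edges, minimum degree $d$ and relaxation time $\tau$. We determine, up to absolute constants, the worst-case number of steps needed to estimate $m$ or $n$ with failure probability $\eps$, for all values of these five parameters. Let $L=\log(1/\eps)$,
\[
A=\sqrt n+\min\bigl\{\tau^{3/4}(mn/d)^{1/4},\,\tau n/\sqrt m\bigr\},\qquad R=\min\{\tau,n^2\}\,m/(nd).
\]
The answer is $A\sqrt L+\tau L+\tau\log(2+R/\tau)$ for the edges and $A\sqrt L+RL$ for the vertices. These bounds are never of larger order than those of Ben-Hamou, Oliveira and Peres, and they improve each of their three terms by a power of $n$ in suitable ranges. The estimators use a single trajectory and no prior information on the graph.
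\end{abstract}

\maketitle

\section{Introduction}

How long must a random walk be watched before it gives away the size of the graph on which it runs? We study this question in the model of Ben-Hamou, Oliveira and Peres~\cite{BOP}. Independent lazy walks start from one vertex of an unknown graph. An observer sees the degrees along the trajectories and recognizes the vertices that have appeared before. The task is to estimate the number of edges $m$, or of vertices $n$, with relative error at most $1/2$ and failure probability at most $\eps$. The cost is the total number of steps.

Let $d$ be the minimum degree, $\tau$ the relaxation time and $\tunif$ the uniform mixing time. The main result of~\cite{BOP} is that $m$ can be estimated at a cost of order
\begin{equation}\label{eq:old}
\eps^{-1}\Bigl[\bigl(\tau^{3/4}\sqrt{m/d}\bigr)\wedge\bigl(\tunif+\tau^{5/6}\sqrt n\bigr)\Bigr],
\end{equation}
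and $n$ at a further cost of order $\eps^{-1}\tunif m/n$. For fixed $\eps$, each of these expressions is shown there to be attained. However, the examples have particular densities: those for~\eqref{eq:old} are cubic or have average degree about $\tau^{1/3}$. We show that one can do much better at other densities, and we find the optimal cost in every case.

\subsection{What we prove}

Throughout, $0<\eps\le 1/5$ and $L=\log(1/\eps)$. Two time scales govern the problem:
\begin{equation}\label{eq:AR}
A=\sqrt n+\Bigl(\tau^{3/4}\Bigl(\frac{mn}{d}\Bigr)^{1/4}\Bigr)\wedge\frac{\tau n}{\sqrt m},
\qquad
R=(\tau\wedge n^2)\,\frac{m}{nd}.
\end{equation}
Our main result is that the worst-case cost has order
\begin{align}
T_E&=A\sqrt L+\tau L+\tau\log(2+R/\tau)&&\text{for the number of edges,}\label{eq:TE}\\
T_V&=A\sqrt L+RL&&\text{for the number of vertices.}\label{eq:TV}
\end{align}

To compare with~\eqref{eq:old}, note that the first term of the minimum in $A$ is smaller than $\tau^{3/4}\sqrt{m/d}$ by the factor $(m/nd)^{1/4}$. The geometric mean of the two terms, with weights $2/3$ and $1/3$, is $\tau^{5/6}\sqrt n/d^{1/6}$. For vertices, $R$ replaces $\tunif$ by $(\tau\wedge n^2)/d$. Here are some examples, with $\eps$ fixed and constants omitted.
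\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lccc|cc}
target&$m$&$d$&$\tau$&bound of~\cite{BOP}&optimal cost\\ \hline
edges&$n^2$&$n$&$n^{1/2}$&$n^{7/8}$&$n^{1/2}$\\
edges&$n^{3/2}$&$1$&$n^{1/4}$&$n^{17/24}$&$n^{1/2}$\\
edges&$n^{4/3}$&$1$&$n^{2}$&$n^{13/6}$&$n^{25/12}$\\
vertices&$n^2$&$1$&$n^3$&$n^4$&$n^3$
\end{tabular}
\end{center}
There is a gain even for $d$-regular graphs, where $\tau^{3/4}\sqrt n$ becomes $\sqrt n+\tau\sqrt{n/d}$ when $\tau\le d^2$. As for the confidence level, independent repetitions would turn the factor $\eps^{-1}$ in~\eqref{eq:old} into $L$. On the scale $A$, the right factor is $\sqrt L$.

Section~\ref{sec:inter} contains the two ingredients of the upper bound. The first is spectral, and includes the inequality $1-\lambda_j\gtrsim dj^2/(mn)$ for the eigenvalues of the walk. The second is a concentration bound for a median of intersection counts, in which any set of small stationary measure may be ignored. In Section~\ref{sec:est} we build estimators with costs~\eqref{eq:TE} and~\eqref{eq:TV} (Theorem~\ref{thm:upper}). In Section~\ref{sec:lower} we prove matching lower bounds whenever $n,m,d,\tau$ are prescribed up to constant factors (Theorem~\ref{thm:lower}).

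\subsection{Background}

Katzir, Liberty, Somekh and Cosma~\cite{KLSC} estimated $n$ from collisions among stationary samples. Kanade, Mallmann-Trenn and Verdugo~\cite{KMV} proved that their sample size is optimal. Chierichetti and Haddadan~\cite{CH} showed, for a range of parameters, that estimating $n$ takes $\Omega(t_{\rm mix}m/n)$ neighbourhood queries. Both papers use graphs in which many vertices of low degree are hard to find, as does one of our examples.

The weighted intersection count on which we rely comes from~\cite{BOP}. So does the idea of proving lower bounds by inserting cliques and paths into a random regular graph. The analysis in~\cite{BOP} uses return probability bounds of Oliveira and Peres~\cite{OP} and of Lyons and Oveis Gharan~\cite{LOG}. The latter proved $1-\lambda_j\gtrsim j^3/n^3$ for all graphs and $1-\lambda_j\gtrsim j^2/n^2$ for regular ones; see Friedman~\cite{F} for the combinatorial Laplacian. Our inequality extends the regular bound to all graphs, losing only the ratio of the average degree to the minimum degree. The link between intersections and $\sum_{j\ge2}(1-\lambda_j)^{-2}$ appears, for transitive chains, in the work of Peres, Sauerwald, Sousi and Stauffer~\cite{PSSS}.

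For independent samples, a factor $\sqrt{\log(1/\eps)}$ is known to occur in uniformity testing~\cite{DGPP}. Our concentration argument adapts three ideas from mean estimation to Markov chains: the control of most blocks in every direction, due to Lugosi and Mendelson~\cite{LM}; Gaussian perturbation, as in Catoni and Giulini~\cite{CG}; and reweighting by convex duality, as in~\cite{DKP}.

\section{Notation and definitions}\label{sec:def}

The graph $G=(V,E)$ is finite, simple and connected, with $n\ge2$ vertices and average degree $D=2m/n$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. It will help to write
\begin{equation}\label{eq:abz}
\alpha=\frac{m}{nd},\quad \beta=\frac{mn}{d\tau},\quad \zeta=\frac{n^2}{m},
\qquad A=\sqrt n+\tau\bigl(\beta^{1/4}\wedge\zeta^{1/2}\bigr),\quad R=\tau(\alpha\wedge\beta).
\end{equation}

\subsection*{Walks and estimators}

Let $M$ be the transition matrix of simple random walk. All our walks are lazy, with matrix $P=(I+M)/2$ and stationary law $\pi(u)=\deg(u)/2m$. As in~\cite{BOP}, the \emph{profile} of a sequence of vertices records which entries are equal and the degree of each entry. An \emph{estimator} is a function of the joint profile of $K$ independent walks, started at the same vertex $x$ and observed at times $0,\dots,t-1$. Its cost is $Kt$. It \emph{fails} if its relative error exceeds $1/2$.

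\subsection*{Spectral quantities}

Inner products and norms are those of $L^2(\pi)$. The eigenvalues of $P$ are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$, and $\tau=\trel(G)=1/(1-\lambda_2)$. The time $\tunif$ is the least $t$ such that $|P^t(x,y)/\pi(y)-1|\le1/4$ for all $x,y$; the inequality then holds at all later times. Let $\Pi f=\pi(f)\one$ and
\[
Z=\sum_{s\ge0}(P^s-\Pi).
\]
This operator is positive semidefinite and has norm $\tau$. For $H\subset V$, we also write $\one_H$ for multiplication by the indicator of $H$, and we set
\[
Q_H=\|Z\one_H\|_{\HS}^2,
\]
where $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. Summing covariances shows that a stationary walk satisfies
\begin{equation}\label{eq:var}
\Var\Bigl(\frac1b\sum_{i=0}^{b-1}f(X_i)\Bigr)\le\frac2b\ip{f}{Zf}.
\end{equation}

\subsection*{Energy and hitting times}

Let $\cD(f)=\sum_{uv\in E}(f(u)-f(v))^2$, so that $\ip f{(I-P)f}=\cD(f)/4m$. Write $T_S$ for the hitting time of a set $S$, and $T_S^+$ for the first positive time in $S$. The Dirichlet principle~\cite[Chapter~3]{AF} says that if $f=1$ on $S$ and $f=0$ on $S'$, then
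\begin{equation}\label{eq:dir}
\PP_\pi\bigl(X_0\in S,\ T_{S'}<T_S^+\bigr)\le\frac{\cD(f)}{4|E|}.
\end{equation}

\section{Intersections of stationary walks}\label{sec:inter}

Fix integers $J,b\ge1$. For $1\le l\le J$, the $l$-th \emph{window} is the set of times
\[
W_l=\{2(l-1)b,\dots,(2l-1)b-1\}.
\]
The windows have length $b$ and are separated by gaps of length $b$. Given two trajectories $X$ and $Y$, we count the weighted intersections of one window of $Y$ with all the windows of $X$:
\begin{equation}\label{eq:Il}
\cI_l=\frac1{Jb^2}\sum_{i\in W_1\cup\dots\cup W_J}\ \sum_{j\in W_l}\frac{\one_{\{X_i=Y_j\}}}{\deg(X_i)}.
\end{equation}
For independent stationary walks, $\EE\,\cI_l=1/2m$.

\begin{proposition}\label{prop:spec}
Every connected graph has the following properties.
\begin{enumerate}
\item For $2\le j\le n$, we have $1-\lambda_j\gtrsim dj^2/(mn)$.
\item For each $\delta\in(0,1)$, some $H\subset V$ satisfies $\pi(H)\ge1-\delta$ and $Q_H\lesssim A^2/\delta$.
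\item $\tunif\lesssim A+\tau\log(2+R/\tau)$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:conc}
There are absolute constants $\delta_0\in(0,1)$ and $C_0\ge1$ with the following property. Let $X,Y$ be independent stationary walks. If $\pi(H)\ge1-\delta_0$ and $b\ge C_0\bigl(\tau+\sqrt{Q_H/J}\bigr)$, then
\[
\PP\Bigl(\bigl|2m\cdot\med(\cI_1,\dots,\cI_J)-1\bigr|>\tfrac15\Bigr)\le C_0e^{-J},
\]
where $\med$ denotes any median.
\end{proposition}

The proofs use two lemmas. The first collects standard consequences of the diameter bound. The second is a version for windows of the expander walk estimate of Ajtai, Koml\'os and Szemer\'edi~\cite{AKS}.

\begin{lemma}\label{lem:diam}
We have $\tau\le12mn/d$. If $f\ge0$ and $\pi(f)=1$, then $\ip f{Zf}\le12mn/d$.
\end{lemma}

\begin{proof}
The vertices in positions $0,3,6,\dots$ of a geodesic have disjoint closed neighbourhoods, so the diameter is at most $3n/d$. By Cauchy--Schwarz along a geodesic, every $g$ satisfies
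\[
(\max g-\min g)^2\le\frac{3n}{d}\,\cD(g)=\frac{12mn}{d}\ip g{(I-P)g}.
\]
The left side is at least $\Var_\pi g$, which gives the first claim. For the second, take $g=Zf$. Then $\pi(g)=0$, so $\ip g{(I-P)g}=\ip fg\le\max g-\min g$. Hence $\ip fg^2\le(12mn/d)\ip fg$.
\end{proof}

\begin{lemma}\label{lem:win}
For each $\eta\in(0,1)$ there is $p=p(\eta)\in(0,1/4]$ such that the following holds. Let $X$ be stationary and $b\ge\tau/p$. For each $l$, let $F_l$ be an event of probability at most $p$ that is determined by $(X_i)_{i\in W_l}$. Then the probability that at least $\eta J$ of these events occur is at most $e^{-2J}$.
\end{lemma}

\begin{proof}
Shift $F_l$ so that its window starts at time $0$, and put $U_lf(x)=\EE_x[\one_{F_l}f(X_b)]$. Since $|U_lf|\le P^b|f|$, we have $\|U_l\|\le1$. Also $\|U_l\Pi\|=\|U_l\one\|\le\sqrt p$. Therefore
\[
\|U_lP^b\|\le\sqrt p+\|P^b-\Pi\|\le\sqrt p+e^{-1/p}\le2\sqrt p.
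\]
For $S\subset\{1,\dots,J\}$, the probability of $\bigcap_{l\in S}F_l$ is $\ip{\one}{O_1\cdots O_J\one}$, where $O_l=U_lP^b$ for $l\in S$ and $O_l=P^{2b}$ otherwise. It is thus at most $(2\sqrt p)^{|S|}$. A union bound over $S$ gives $2^J(2\sqrt p)^{\eta J}$, which is at most $e^{-2J}$ when $p$ is small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spec}]
If all vertices of $H$ have degree at least $a$, then
\begin{equation}\label{eq:M}
\|M\one_H\|_{\HS}^2=\sum_{u\in H}M^2(u,u)=\sum_{u\in H}\sum_{v\sim u}\frac1{\deg(u)\deg(v)}\le\frac na.
\end{equation}

(1) For $j\le3$, use Lemma~\ref{lem:diam}. By~\eqref{eq:M}, $\tr M^2\le n/d$, so at most $4n/d$ eigenvalues of $M$ exceed $1/2$. For $j>4n/d$ we thus have $1-\lambda_j\ge1/4$. This suffices, because $dj^2/(mn)\le2$.

Now let $4\le j\le4n/d$, and put $k=\lfloor j/4\rfloor$ and $a=\lfloor n/(dk)\rfloor\ge1$. Take a maximal set $S_1$ of vertices whose mutual distances exceed $6a+2$. If $|S_1|\ge2$, the balls of radius $3a+1$ around its points are disjoint. Each contains the neighbourhood of a geodesic of length $3a$, and hence at least $(a+1)d>n/k$ vertices. So $|S_1|\le k$ in all cases. Give each vertex outside $S_1$ a parent that is one step closer to $S_1$. By maximality, this defines a spanning forest of depth at most $6a+2\le 8a$.

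Examine the vertices in order of decreasing depth. When $u$ is reached, let $C_u$ consist of $u$ and those descendants whose path to $u$ contains no marked vertex. Mark $u$ if $\pi(C_u)>1/k$. The sets $C_u$ of marked vertices are disjoint, so fewer than $k$ vertices get marked. Let $S$ be the union of $S_1$ and the marked vertices. Then $|S|\le2k<j$. Each component $C$ of the forest with $S$ removed equals $C_u$ for its top vertex $u$, so $\pi(C)\le1/k$.

Suppose that $f$ vanishes on $S$. Following parents from $v\in C$ up to $S$ gives
\[
f(v)^2\le8a\sum_{w\in C}\bigl(f(w)-f(\mathrm{parent}(w))\bigr)^2.
\]
Different components use different edges. Therefore
\[
\|f\|^2\le\frac{8a}k\,\cD(f)\le\frac{32mn}{dk^2}\ip f{(I-P)f}.
\]
The span of the first $j$ eigenfunctions contains a nonzero function vanishing on $S$. Hence $1-\lambda_j\ge dk^2/(32mn)$, and $k\ge j/8$.

(2) For $H=V$, part (1) gives
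\[
Q_V=\sum_{j\ge2}(1-\lambda_j)^{-2}\lesssim\int_0^\infty\Bigl(\tau\wedge\frac{mn}{dy^2}\Bigr)^2\,\mathrm{d}y=\frac43\,\tau^{3/2}\sqrt{mn/d}.
\]
Alternatively, take $H=\{u:\deg(u)\ge\delta D\}$. Its complement has measure at most $n\delta D/2m=\delta$. The identity $Z(I-P)=I-\Pi$ reads $Z=2(I-\Pi)+ZM$. By~\eqref{eq:M},
\[
\sqrt{Q_H}\le2\sqrt n+\tau\|M\one_H\|_{\HS}\le2\sqrt n+\frac{\tau n}{\sqrt{2\delta m}}.
\]
The better of these two choices proves the claim.

(3) Let $\Delta(t)=\max_x P^t(x,x)/\pi(x)-1$. The spectral decomposition and Cauchy--Schwarz give $|P^t(x,y)/\pi(y)-1|\le\Delta(t)$ and $\Delta(t+s)\le e^{-s/\tau}\Delta(t)$.

For each $x$, the sequence $P^t(x,x)/\pi(x)-1$ is nonnegative and nonincreasing. Its sum is at most $12mn/d$, by Lemma~\ref{lem:diam} with $f=\one_{\{x\}}/\pi(x)$. Thus $\Delta(\lceil\tau\rceil)\le12\beta$. Next, $M^s(x,x)\le1/d$ for $s\ge1$, so $P^t(x,x)\le2^{-t}+1/d$. Thus $\Delta(\lceil\log_2d\rceil)\le4m/d^2=4\alpha^2\zeta$. It follows that
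\begin{align*}
\tunif&\lesssim\log(2d)+\tau\log\bigl(2+(\alpha^2\zeta)\wedge\beta\bigr)\\
&\lesssim\sqrt n+\tau\log(2+\alpha\wedge\beta)+\tau\log(2+\zeta\wedge\beta).
\end{align*}
By~\eqref{eq:abz}, the last term is $O(\tau+A)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conc}]
With the function $p(\cdot)$ of Lemma~\ref{lem:win}, fix the absolute constants
\[
\eta=\frac{p(1/2)}{60},\qquad p'=p(\eta/4),\qquad\delta_0=\eta p',\qquad\omega^2=\frac8{\eta p'}.
\]
We take $C_0$ large enough for all applications of that lemma below. Let $\phi_l$ be the occupation density of $X$ in its $l$-th window, defined by $\ip{\phi_l}f=\frac1b\sum_{i\in W_l}f(X_i)$. Put $\phi=\frac1J\sum_l\phi_l$. These functions are nonnegative with mean one under $\pi$, and
\begin{equation}\label{eq:Iphi}
2m\,\cI_l=\frac1b\sum_{j\in W_l}\phi(Y_j).
\end{equation}
We will show that, with probability $1-O(e^{-J})$, there is a function $\psi$, depending only on $X$, such that
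\begin{equation}\label{eq:psi}
0\le\psi\le\phi,\qquad\pi(\psi)\ge1-3\eta,\qquad\ip\psi{Z\psi}\le4\omega^2b/C_0.
\end{equation}

\emph{Step 1: second moments.} Let $\xi_l=Z^{1/2}(\one_H\phi_l)$, and consider the quadratic form $q(w)=\EE\ip w{\xi_1}^2$ on $L^2(\pi)$. The variable $\ip w{\xi_1}$ is a window average of the function $\one_HZ^{1/2}w$. Jensen's inequality therefore gives $q(w)\le\tau\|w\|^2$. Applying~\eqref{eq:var} and summing over $w$ in an orthonormal basis gives
\[
\tr q\le\ip{\one_H}{Z\one_H}+\frac2b\tr\bigl((Z\one_H)^2\bigr)\le\tau+\frac{2Q_H}b.
\]
Set $\sigma^2=2J\tau+2Q_H/b$.

\emph{Step 2: few windows are large in any direction.} Let
\[
N(w)=\#\{l:\ip w{\xi_l}>\omega\sigma\}.
\]
We claim that, with probability at least $1-(8/\eta)^2e^{-J}$,
\begin{equation}\label{eq:alldir}
N(\sqrt J\,g)<\eta J\qquad\text{for every unit vector }g.
\end{equation}
Let $\gamma$ be the standard Gaussian measure on $L^2(\pi)$, and define the random set
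\[
\mathcal B=\{w:\ q(w)\le8\sigma^2/\eta,\ N(w)\ge\eta J/4\}.
\]
If $q(w)\le8\sigma^2/\eta$, each event counted by $N(w)$ has probability at most $8/(\eta\omega^2)=p'$. Lemma~\ref{lem:win} and Fubini's theorem give $\EE\,\gamma(\mathcal B)\le e^{-2J}$.

Suppose that~\eqref{eq:alldir} fails for some $g$, and let $\gamma_g$ be the translate of $\gamma$ by $\sqrt Jg$. By symmetry of $\gamma$, we have $\int N\,\mathrm d\gamma_g\ge\eta J/2$. Since $N\le J$, this implies $\gamma_g(N\ge\eta J/4)\ge\eta/4$. Moreover $\int q\,\mathrm d\gamma_g=Jq(g)+\tr q\le\sigma^2$, so $\gamma_g(q>8\sigma^2/\eta)\le\eta/8$. Hence $\gamma_g(\mathcal B)\ge\eta/8$, and Cauchy--Schwarz yields
\[
(\eta/8)^2\le\gamma(\mathcal B)\int\Bigl(\frac{\mathrm d\gamma_g}{\mathrm d\gamma}\Bigr)^2\mathrm d\gamma=e^J\gamma(\mathcal B).
\]
The claim now follows from Markov's inequality.

\emph{Step 3: construction of $\psi$.} Assume~\eqref{eq:alldir}. Consider the compact convex set of vectors $\frac1J\sum_la_l\xi_l$ with $a\in[0,1]^J$ and $\sum_la_l\ge(1-\eta)J$. Let $z$ be its point of least norm, with coefficients $a_l^*$. If $z\ne0$ and $g=z/\|z\|$, then every point $z'$ of the set satisfies $\ip g{z'}\ge\|z\|$. By~\eqref{eq:alldir}, we may take for $z'$ the point whose coefficient $a_l$ is the indicator of $\ip g{\xi_l}\le\omega\sigma/\sqrt J$. This shows that $\|z\|\le\omega\sigma/\sqrt J$.

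Define $\psi=\frac1J\sum_la_l^*\one_H\phi_l$. Then $0\le\psi\le\phi$, and
\[
\ip\psi{Z\psi}=\|z\|^2\le2\omega^2\Bigl(\tau+\frac{Q_H}{Jb}\Bigr)\le\frac{4\omega^2b}{C_0}.
\]
The fraction of a window that $X$ spends outside $H$ exceeds $\eta$ with probability at most $\delta_0/\eta=p'$. By Lemma~\ref{lem:win}, with probability at least $1-e^{-2J}$ this happens in fewer than $\eta J/4$ windows. In that case $\pi(\one_{V\setminus H}\phi)\le2\eta$, and so $\pi(\psi)\ge1-3\eta$. This proves~\eqref{eq:psi}.

\emph{Step 4: the second walk.} Fix a trajectory $X$ for which~\eqref{eq:psi} holds. By~\eqref{eq:var}, the average of $\psi$ over a window of $Y$ differs from $\pi(\psi)$ by more than $1/10$ with probability at most $800\omega^2/C_0$. The average of the nonnegative function $\phi-\psi$ exceeds $1/10$ with probability at most $30\eta$. Since $3\eta\le1/10$, identity~\eqref{eq:Iphi} gives
\[
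\PP\bigl(|2m\,\cI_l-1|>1/5\ \big|\ X\bigr)\le800\omega^2/C_0+30\eta\le p(1/2)
\]
when $C_0$ is large. Now apply Lemma~\ref{lem:win} to $Y$. With conditional probability at least $1-e^{-2J}$, more than half of the numbers $2m\,\cI_l$ lie in $[4/5,6/5]$, and then so does their median.
\end{proof}

\begin{remark}
The two propositions also bound the first time $\tau_{\rm I}$ at which the ranges of two independent walks meet. Taking $J$ to be a large constant shows that two stationary walks intersect within $O(\tau+A)$ steps with probability at least $1/2$. From any starting points, the joint law at time $\tunif$ dominates $\frac9{16}\pi\otimes\pi$. Repeated trials give
\[
\max_{x,y}\EE_{x,y}\tau_{\rm I}\lesssim A+\tau\log(2+R/\tau)\lesssim\tau^{3/4}(mn/d)^{1/4}.
\]
This improves the bound $\tau^{3/4}\sqrt{m/d}$ of~\cite{BOP}.
\end{remark}

\section{Estimating the numbers of edges and vertices}\label{sec:est}

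Run a single walk $(\Xi_i)_{0\le i<t}$ from $x$. Let
\[
J=\bigl\lceil\log\bigl(2(C_0+1)/\eps\bigr)\bigr\rceil,\qquad b=\lfloor t/(8J)\rfloor,
\]
and put $X_i=\Xi_{2Jb+i}$ and $Y_i=\Xi_{6Jb+i}$ for $0\le i<2Jb$. Up to rounding, these are the second and fourth quarters of the trajectory. Define $\cI_l$ by~\eqref{eq:Il}, let $\cN_l=\frac1b\sum_{j\in W_l}1/\deg(Y_j)$, and return
\[
\widehat m=\frac1{2\med(\cI_1,\dots,\cI_J)},\qquad
\widehat n=\frac{\med(\cN_1,\dots,\cN_J)}{\med(\cI_1,\dots,\cI_J)}.
\]
If these are undefined, return $1$. Both estimators depend only on $\eps$ and the profile of the walk.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds for every connected graph, every starting vertex and every $\eps\in(0,1/5]$.
\begin{enumerate}
\item If $t\ge CT_E$, or if $t\ge C(A\sqrt L+\tau L+\tunif)$, then $\widehat m$ fails with probability at most $\eps$.
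\item If $t\ge CT_V$, then $\widehat n$ fails with probability at most $\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:diam} and $\alpha\ge1/2$ give $\tau\le12R$. Together with Proposition~\ref{prop:spec}(3), this shows that
\[
A\sqrt L+\tau L+\tunif\lesssim T_E\lesssim T_V.
\]
Choose $H$ by Proposition~\ref{prop:spec}(2), with $\delta=\delta_0$. Since $J\asymp L$, for large $C$ each of the hypotheses implies $b\ge C_0(\tau+\sqrt{Q_H/J})$ and $2Jb\ge\tunif$. By the latter inequality, the law of $(X,Y)$ has density at most $(5/4)^2<2$ with respect to that of two independent stationary walks. It is therefore enough to bound the failure probability by $\eps/2$ for such walks. Part (1) now follows from Proposition~\ref{prop:conc}.

For part (2), let $f=D/\deg$. Then $\pi(f)=1$ and $\|f\|^2\le\max f\le D/d$. Using Lemma~\ref{lem:diam} again,
\[
\ip f{Zf}\le\frac{\tau D}d\wedge\frac{12mn}d\le12R.
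\]
The variable $D\cN_l$ is a window average of $f$. By~\eqref{eq:var}, it lies outside $[4/5,6/5]$ with probability at most $600R/b$, which is below $p(1/2)$ when $C$ is large. By Lemma~\ref{lem:win}, $D\med(\cN_l)$ lies in $[4/5,6/5]$ with probability at least $1-e^{-2J}$. If $2m\med(\cI_l)$ lies there too, then $\widehat n/n\in[2/3,3/2]$. The failure probability for stationary walks is thus at most $(C_0+1)e^{-J}\le\eps/2$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section, the integers $n\ge2$, $m\ge1$, $d\ge1$ and the real number $\tau$ are parameters, subject to
\begin{equation}\label{eq:adm}
nd\le2m\le n^2,\qquad1\le\tau\le mn/d.
\end{equation}
The quantities $D,A,R,\alpha,\beta,\zeta,T_E,T_V$ are defined from them as before. Let $\cC=\cC_\Lambda(n,m,d,\tau)$ be the class of connected graphs $G$ with minimum degree at least $d$ and
\[
n\le|V(G)|\le\Lambda n,\qquad m\le|E(G)|\le\Lambda m,\qquad\trel(G)\le\Lambda\tau.
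\]
For $\Lambda\ge12$, Lemma~\ref{lem:diam} shows that every connected graph belongs to such a class, with its own values of $n,m,d$. For fixed $\Lambda$, Theorem~\ref{thm:upper} gives the costs $O(T_E)$ and $O(T_V)$ uniformly over $\cC$. Indeed, $T_E$ and $T_V$ are nondecreasing in $\tau$ and nonincreasing in $d$, and they change by bounded factors when $n,m,\tau$ do.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\Lambda\ge12$ such that the following holds for all parameters satisfying~\eqref{eq:adm}, all $\eps\in(0,1/5]$ and all $K,t\ge1$. Suppose that an estimator based on $K$ walks of length $t$ fails with probability at most $\eps$ for every $G\in\cC$ and every starting vertex. If it estimates $|E(G)|$, then $Kt\gtrsim T_E$. If it estimates $|V(G)|$, then $Kt\gtrsim T_V$. The estimator may depend on all the parameters.
\end{theorem}

We first prove two lemmas. One provides expanders that a walk mistakes for a tree. The other bounds the relaxation time of graphs assembled from expanders.

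\subsection{Random expanders}

Call an $r$-regular graph on $\{1,\dots,k\}$ an \emph{expander} if at least $r|S|/20$ edges leave each set $S$ with $|S|\le k/2$. By Cheeger's inequality~\cite[Chapter~13]{LP}, the relaxation time of an expander is bounded by an absolute constant.

Let $\TT$ be the infinite $r$-regular tree with root $o$. Given an $r$-regular graph $\Gamma$, define a random covering $\rho:\TT\to\Gamma$ as follows. Set $\rho(o)=1$. Recursively, match the children of each vertex $i$ uniformly with the neighbours of $\rho(i)$, excluding the image of the parent of $i$ when $i\ne o$.

\begin{lemma}\label{lem:exp}
There is an absolute integer $r_0\ge40$ with the following property. If $r\ge r_0$ and $k\ge100r$ is even, then $r$-regular expanders on $k$ vertices exist. If $\Gamma$ is uniform among them, and $U\ni o$ is a fixed subtree of $\TT$ with at most $s\le k/4$ vertices, then
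\[
\PP(\rho\text{ is injective on }U)\ge0.9\,e^{-2s^2/k}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ first be uniform among all simple $r$-regular graphs on $k$ vertices. It suffices to prove the stated bound for the probability that $\rho$ is injective on $U$ \emph{and} $\Gamma$ is an expander.

We use a switching argument in the manner of McKay~\cite{M}. Let $F$ be a set of at most $kr/40$ edges with $\PP(F\subset\Gamma)>0$, and let $uv\notin F$. We claim that
\begin{equation}\label{eq:switch}
\PP(uv\in\Gamma\mid F\subset\Gamma)\le1.1\,\frac{r-\deg_F(u)}k.
\end{equation}
In a graph containing $F$ and $uv$, choose an oriented edge $ab\notin F$ with $a$ outside the closed neighbourhood of $u$ and $b$ outside that of $v$. There are at least $kr-2|F|-2r(r+1)\ge0.91kr$ choices. Replacing $uv,ab$ by $ua,vb$ gives a simple regular graph containing $F$. Each graph arises in at most $(r-\deg_F(u))r$ ways, which proves~\eqref{eq:switch}.

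Reveal $\rho$ on $U$ one vertex at a time, parents first. Suppose that it is injective on the first $i$ vertices, with image tree $F$. The probability of these values is the same for all graphs containing $F$, so $\Gamma$ is conditionally uniform among those graphs. The next value is the other endpoint of a uniform edge of $\Gamma\setminus F$ at a known vertex $u$. By~\eqref{eq:switch}, it repeats an earlier value with probability at most $1.1i/k\le1/2$. Thus $\rho$ is injective on $U$ with probability at least $\prod_{i<|U|}(1-1.1i/k)\ge e^{-2s^2/k}$.

Now condition on injective values of $\rho$ on all of $U$, with image tree $F$. Fix a set $S$ of size $i\le k/2$, and let $e_S$ count the edges of $\Gamma\setminus F$ inside $S$. If $S$ violates the expansion condition, then $e_S\ge0.475ri-i\ge0.45ri$. Put $j=\lfloor r/40\rfloor i$, and note that $|F|+j\le kr/40$. By repeated use of~\eqref{eq:switch}, the $j$-th factorial moment of $e_S$ is at most $(i^2/2)^j(1.1r/k)^j$. So $S$ violates the condition with probability at most
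\[
\Bigl(\frac{0.55\,ri^2/k}{0.425\,ri}\Bigr)^j\le\Bigl(\frac{1.5\,i}k\Bigr)^j.
\]
There are at most $(ek/i)^i$ sets of size $i$. The conditional probability that $\Gamma$ is not an expander is therefore at most $\sum_{i\ge1}\bigl[1.5e\,(3/4)^{\lfloor r/40\rfloor-1}\bigr]^i$. This is below $0.1$ when $r_0$ is large.
\end{proof}

\subsection{Blocks and links}

For real numbers $1\le a\le h$, fix an expander $\sB(h,a)$ of degree $r_0\lceil a\rceil$ on $100r_0\lceil h\rceil$ vertices. It has between $ha$ and $O(ha)$ edges. A \emph{block} is such a graph or a clique on at least two vertices. Blocks have bounded relaxation time. So, if $y$ is the average of $f$ over a block $B$,
\begin{equation}\label{eq:block}
\sum_{u\in B}\deg_B(u)(f(u)-y)^2\lesssim\sum_{uv\in E(B)}(f(u)-f(v))^2.
\end{equation}

Let $B,B'$ be disjoint blocks, where the order and degree of $B'$ are at least those of $B$. Fix an injection $u\mapsto u'$ from $B$ to $B'$. For $0<c\le|E(B)|$, a \emph{link of strength $c$} from $B$ to $B'$ is built as follows.
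\begin{itemize}
\item If $c\ge1$, choose $\lceil c\rceil$ edges $uv$ of $B$. For each of them, add the edges $uv'$ and $vu'$.
\item If $c<1$, choose $u\in B$ and join it to $u'$ by a new path of length $\lceil1/c\rceil$. Make each inner vertex of the path part of its own clique of size $d+1$.
\end{itemize}
A link has at most $2d/c$ new vertices. Their degrees are at least $d$ and sum to at most $4d^2/c$. A function equal to $1$ on one block and $0$ on the other extends over the link with energy at most $4c$. (When $c<1$, take it linear along the path and constant on each clique.)

\begin{lemma}\label{lem:ass}
Let $\Sigma$ be a finite connected graph of maximum degree at most $r_0$, and let $\sigma\ge1$. Build $G$ by placing a block $B_i$ with $m_i$ edges at each vertex $i$ of $\Sigma$, and a link of strength $c_{ij}$ on each edge $ij$. Assume that $m_i\ge d\sqrt\sigma$ and $c_{ij}\ge d/\sqrt\sigma$ throughout, and that all real vectors $y$ satisfy
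\begin{equation}\label{eq:skel}
\min_z\sum_im_i(y_i-z)^2\lesssim\sigma\sum_{ij\in E(\Sigma)}c_{ij}(y_i-y_j)^2.
\end{equation}
Then $|E(G)|\lesssim\sum_im_i$ and $\trel(G)\lesssim\sigma$.
\end{lemma}

\begin{proof}
The links multiply the degree of a block vertex by at most $r_0+1$. Also $d^2/c_{ij}\le d\sqrt\sigma\le m_i$. These two facts give the bound on $|E(G)|$.

Given $f$, let $y_i$ be its average on $B_i$. Let $\cD_{ij}$ be its energy on $B_i$, $B_j$ and their link, so that $\sum_{ij}\cD_{ij}\le r_0\cD(f)$. We claim that
\begin{equation}\label{eq:link}
c_{ij}(y_i-y_j)^2\lesssim\cD_{ij}.
\end{equation}
If $c_{ij}\ge1$, sum the inequality
\[
(y_i-y_j)^2\le3\bigl[(y_i-f(u))^2+(f(u)-f(v))^2+(f(v)-y_j)^2\bigr]
\]
over the link edges $uv$ with $u\in B_i$ and $v\in B_j$. The number of these edges at a vertex is at most its degree in its block, so~\eqref{eq:block} gives~\eqref{eq:link}. If $c_{ij}<1$, every vertex of the link is within distance $2/c_{ij}$ of each end of the path. Cauchy--Schwarz and~\eqref{eq:block} then give~\eqref{eq:link}. They also give $(f(w)-y_i)^2\lesssim\cD_{ij}/c_{ij}$ for each new vertex $w$.

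Let $z$ be the minimizer in~\eqref{eq:skel}. The new vertices of a link contribute
\[
\sum_w\deg(w)(f(w)-z)^2\lesssim\frac{d^2}{c_{ij}^2}\cD_{ij}+\frac{d^2}{c_{ij}}(y_i-z)^2\le\sigma\cD_{ij}+m_i(y_i-z)^2.
\]
Adding the contribution of the blocks by~\eqref{eq:block}, and then using~\eqref{eq:skel} and~\eqref{eq:link}, we get
\[
\sum_{u\in V(G)}\deg(u)(f(u)-z)^2\lesssim\sigma\cD(f)+\sum_im_i(y_i-z)^2\lesssim\sigma\cD(f).\qedhere
\]
\end{proof}

\subsection{The hard instances}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $G,G'\in\cC$ be graphs with starting vertices, all possibly random, such that the target parameter of $G'$ is always at least four times that of $G$. No output is correct for both graphs. Hence, under any coupling of the walks,
\begin{equation}\label{eq:two}
\PP(\text{the two profiles agree})\le2\eps.
\end{equation}
We apply this to four constructions. In each, the graphs have minimum degree at least $d$, between $n$ and $O(n)$ vertices, between $m$ and $O(m)$ edges, and relaxation time $O(\tau)$. The constant $\Lambda$ is chosen to accommodate them all.

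\medskip
\emph{Step 1: a hidden block.} We prove that $Kt\gtrsim\tau L$ for edges and $Kt\gtrsim RL$ for vertices. Take $a=D$ in the first case and $a=d$ in the second. Put
\[
\sigma=\tau\wedge(n^2a/d),\qquad c=na/\sigma.
\]
Then $na\ge d\sqrt\sigma$, $c\ge d/\sqrt\sigma$ and $d/c\le n$.

Let $G$ consist of $B_0=\sB(n,D)$ and $B_1=\sB(n,a)$, with a link of strength $c$ from $B_1$ to $B_0$. To get $G'$, add $B_2=\sB(Cn,a)$ and a link of strength $c$ from $B_1$ to $B_2$. Here $C$ is an absolute constant, large enough to quadruple the target parameter. Condition~\eqref{eq:skel} holds with $z=y_0$, so both graphs belong to $\cC$. The walks can be coupled so that the profiles agree unless a walk enters $B_1$.

Let $\lambda$ be the top eigenvalue of the restriction of $P$ to $V(G)\setminus B_1$. Laziness gives $\lambda\ge1/2$. Take $f=1$ on $B_0$ and $f=0$ on $B_1$, with $\cD(f)\le4c$. Since $\pi(B_0)\ge nD/|E(G)|$, its Rayleigh quotient gives $1-\lambda\le c/(nD)$. Start the walks at a maximum $x$ of a nonnegative eigenfunction for $\lambda$. Then $\PP_x(T_{B_1}>t)\ge\lambda^t$, and~\eqref{eq:two} yields
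\[
2\eps\ge\lambda^{Kt}\ge\exp\bigl(-2cKt/(nD)\bigr).
\]
Thus $Kt\gtrsim L\sigma D/a$. The factor $\sigma D/a$ equals $\tau$ when $a=D$, and $2R$ when $a=d$. Since $2R\ge\tau$, we have in both cases
\begin{equation}\label{eq:tauL}
Kt\gtrsim\tau L.
\end{equation}

\medskip
\emph{Step 2: an expander.} We prove that $Kt\gtrsim\sqrt{nL}$ for both parameters. Let $r=r_0\lceil D\rceil$ and $k=100r_0n$. Let $G,G'$ be independent uniform $r$-regular expanders on $k$ and $4k$ vertices, with independent random coverings. Run $K$ walks from $o$ on $\TT$, independently of these choices, and project them to both graphs.

The walks visit a subtree $U$ with at most $s=Kt$ vertices. The profiles agree if both coverings are injective on $U$. By Lemma~\ref{lem:exp} and~\eqref{eq:two}, either $s>k/4$ or $\frac12e^{-4s^2/k}\le2\eps$. As $\log(1/(4\eps))\ge L/8$, we obtain
\begin{equation}\label{eq:s}
s\ge(k/4)\wedge\sqrt{kL/32}.
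\end{equation}
This proves the claim when $L\le n$. When $L>n$, the claim follows from~\eqref{eq:tauL}.

\medskip
\emph{Step 3: an expander of blocks.} Put
\[
h=\max\bigl\{D,\sqrt{d\tau/D}\bigr\},\qquad\kappa=n/h,\qquad c=hD/\tau.
\]
By~\eqref{eq:adm}, $\kappa\ge1$. Moreover $\sqrt\kappa\asymp\beta^{1/4}\wedge\zeta^{1/2}$. We prove that $Kt\gtrsim\tau\sqrt{\kappa L}$ for both parameters.

For an $r_0$-regular graph $\Gamma$, build $G(\Gamma)$ by placing a copy of $\sB(h,D)$ at each vertex and a link of strength $c$ on each edge. Use the identity injection and the same choices in every link. The link is then symmetric in its two ends, so a covering $\TT\to\Gamma$ induces a covering $G(\TT)\to G(\Gamma)$.

Let $k=1000r_0^2\lceil\kappa\rceil$, and let $\Gamma,\Gamma'$ be independent uniform $r_0$-regular expanders on $k$ and $4k$ vertices. Take $G=G(\Gamma)$ and $G'=G(\Gamma')$. The second graph has exactly four times as many vertices and edges as the first. We have $hD\ge\sqrt{d\tau D}\ge d\sqrt\tau$, so $c\ge d/\sqrt\tau$. We also have $d/c\le h$. Condition~\eqref{eq:skel} holds with $\sigma=\tau$, because $\Gamma$ and $\Gamma'$ are expanders. Hence $G,G'\in\cC$.

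Choose $x$ in the root block of $G(\TT)$, with probability proportional to its degree. Run $K$ walks from $x$ and project them by independent random coverings. Call a time a \emph{departure} if the walk is then in a block and its next visit to the union of the blocks is to a different block. For the stationary walk on $G$, apply~\eqref{eq:dir} to each block and the union of the others. This shows that a given time is a departure with probability at most $kr_0c/|E(G)|$. The union of the blocks has measure at least $khD/|E(G)|$. If the walk starts from $\pi$ conditioned on that union, the expected number of departures before time $t$ is therefore at most
\[
\frac{r_0ct}{hD}=\frac{r_0t}\tau.
\]
The same bound holds on $G(\TT)$ from $x$. Indeed, coverings preserve departures, and every block of $G$ is the image of the root block under some covering.

Let $U\subset\TT$ consist of the vertices whose blocks are visited, together with their neighbours. The walks stay in the blocks and links over $U$. By Markov's inequality, with probability at least $3/4$,
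\[
|U|\le s:=(r_0+1)(1+4r_0Kt/\tau).
\]
The subtree $U$ is independent of the coverings, and $\frac34(0.9)^2\ge\frac12$. So~\eqref{eq:s} holds again, by the same argument. Its right side is at least $2(r_0+1)$ by our choice of $k$. Hence $Kt\gtrsim\tau(\kappa\wedge\sqrt{\kappa L})$. This proves the claim when $L\le\kappa$, and~\eqref{eq:tauL} proves it when $L>\kappa$.

Steps 2 and 3 give $Kt\gtrsim A\sqrt L$. With Step 1, this completes the proof for vertices.

\medskip
\emph{Step 4: a chain of growing cliques.} It remains to show that estimating edges requires $Kt\gtrsim\tau\log(2+\theta)$, where $\theta=R/\tau=\alpha\wedge\beta$. If $\theta<16$, this follows from~\eqref{eq:tauL}. If $\zeta>\sqrt\theta$, it follows from $Kt\gtrsim A\ge\tau\theta^{1/4}$. So assume that $\theta\ge16$ and $\zeta\le\sqrt\theta$, and let $\ell=\lfloor\log_{16}\theta\rfloor$.

For $0\le i\le\ell$, let $B_i$ be a clique with $q_i=2^i\lceil2^{-\ell}D\rceil$ vertices and $m_i$ edges. Since $2^\ell\le\alpha=D/(2d)$, we have $q_0\ge2d$ and $q_\ell\le2D$. Also $m_i\asymp4^im_0$, and
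\[
m_0\ge\frac{q_0^2}4\ge\frac m{\zeta4^\ell}\ge\frac m\theta\ge\max\Bigl\{d\sqrt\tau,\frac{d\tau}n\Bigr\},
\]
where the last step uses $\theta\le\sqrt{\alpha\beta}$ and $\theta\le\beta$. Let $B_{\ell+1}=\sB(n,D)$. Form $G$ by linking $B_i$ to $B_{i+1}$ with strength $c_i=m_i/\tau$, for $0\le i\le\ell$. Form $G'$ by adding $\sB(Cn,D)$, with a link of strength $m$ from $B_{\ell+1}$. For a large absolute constant $C$, this quadruples the number of edges.

The cliques $B_0,\dots,B_\ell$ have $O(n)$ vertices and $O(m)$ edges in total, and $\sum_id/c_i\lesssim n$. For any real numbers $y_i$,
\[
2^i|y_i-y_{\ell+1}|\le\sum_{j=i}^\ell2^{i-j}\cdot2^j|y_j-y_{j+1}|.
\]
Young's convolution inequality gives $\sum_{i\le\ell}4^i(y_i-y_{\ell+1})^2\le4\sum_{i\le\ell}4^i(y_i-y_{i+1})^2$. Thus~\eqref{eq:skel} holds for both graphs, with $\sigma=\tau$ and $z=y_{\ell+1}$. Hence $G,G'\in\cC$.

Consider the walk on $G$ from any $u\in B_i$, where $i\le\ell$. With probability at least $1/6$, its first step follows an edge of the clique. Given this, its position has density at most $2|E(G)|/(q_i-1)^2\le2|E(G)|/m_i$ with respect to $\pi$. Decomposing at the last visit to $B_i$ before $T_{B_{i+1}}$ and using~\eqref{eq:dir}, we find
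\[
\PP_\pi\bigl(X_0\in B_i,\ T_{B_{i+1}}\le\tau/4\bigr)\le\frac\tau4\cdot\frac{c_i}{|E(G)|}=\frac{m_i}{4|E(G)|}.
\]
It follows that $\PP_u(T_{B_{i+1}}>\tau/4)\ge1/12$, so $\EE_uT_{B_{i+1}}\ge\tau/48$. A walk from $B_0$ must reach the blocks in order. Therefore
\[
h_*:=\max_x\EE_xT_{B_{\ell+1}}\ge(\ell+1)\tau/48.
\]
Start the walks at a maximizer $x$. The Markov property gives $h_*\le t+\PP_x(T_{B_{\ell+1}}>t)\,h_*$, that is, $\PP_x(T_{B_{\ell+1}}\le t)\le t/h_*$. The profiles on $G$ and $G'$ can thus be made to agree with probability at least $1-Kt/h_*$. By~\eqref{eq:two},
\[
Kt\ge\tfrac35h_*\gtrsim\tau\log(2+\theta).\qedhere
\]
\end{proof}

\end{document}
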